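\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\Large\bf Order-Optimal Conditional Restricted Boltzmann Machines\\
for Typical Functions with $k$ Inputs and $k$ to $2^{0.49k}$ Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional restricted Boltzmann machine computes a function from $k$ bits to $n$ bits if it can approximate the associated deterministic conditional distribution arbitrarily well. Mont\'ufar, Ay, and Ghazi-Zahedi showed that $2^k-1$ hidden units suffice to compute all functions and that $2^{k/2}-(n+k)^2/(2n)$ are needed. For fixed $\epsilon>0$, large $k$, and $k\le n\le 2^{(1/2-\epsilon)k}$, we show that $\Theta(2^k/k)$ hidden units are necessary and sufficient for each of two tasks: computing almost every function exactly, and computing every function with at most $4\log_2 n$ wrong output bits per input. Within this range, the order of the number of hidden units therefore does not depend on the number of outputs. Feedforward threshold networks with one hidden layer need $\Omega(2^k)$ hidden units for either task once $n\ge k^2$. The construction fixes the outputs in stages, and uses antisymmetric weight matrices to let the stages share their hidden units. Whether $O(2^k/k)$ hidden units compute every function exactly in this range is left open.
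\end{abstract}

\section{Introduction}

A restricted Boltzmann machine (RBM) is an undirected network in which each visible unit interacts with each hidden unit and there are no other interactions \citep{Smolensky}. Treating $k$ of the visible units as inputs and the other $n$ as outputs gives a conditional RBM (CRBM). One use of these networks is structured prediction, where an output is a long binary vector \citep{Mnih}. In that setting it matters how fast the hidden layer has to grow with the number of outputs.

\citet{MAG} studied the expressive power of CRBMs, and in their Section~4.2 they considered deterministic conditional distributions, that is, functions $f\colon\{0,1\}^k\to\{0,1\}^n$. They proved that a CRBM can simulate any feedforward threshold network with the same hidden layer size. For the least number $m$ of hidden units with which all functions can be computed, they gave the bounds
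\begin{equation}\label{eq:old}
2^{k/2}-\frac{(n+k)^2}{2n}\;\le\; m\;\le\;\min\Big\{2^k-1,\ \frac{3n}{k+2}\,2^k\Big\}.
\end{equation}
For $n\ge k$ the upper bound is $2^k-1$, which amounts to a lookup table. Later work has reduced the size of universal approximators of probability distributions \citep{MR} and has separated shallow from deep models of polynomial size \citep{RD}; see also the review by \citet{Review}. We know of no published improvement of~\eqref{eq:old} for $n\ge k$, even for typical functions.

We address three questions, for $k\le n\le 2^{(1/2-\epsilon)k}$ with $\epsilon$ fixed and $k$ large.
\begin{enumerate}
\item How many hidden units does a typical function require? The answer is $\Theta(2^k/k)$.
\item How many are required in the worst case, if $4\log_2 n$ of the $n$ output bits may be wrong at each input? The answer is again $\Theta(2^k/k)$.
\item Can simulating feedforward networks achieve this? It cannot when $n/k\to\infty$. For $n\ge k^2$ the simulation loses a factor of order $k$.
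\end{enumerate}
The lower bounds come from counting. The main contribution is the matching construction. It shows that exponentially many independent random outputs can be served by the same hidden layer, up to a constant factor, as $k$ outputs. We do not determine the worst case size for exact computation.

Several ingredients have earlier sources. The counting argument is that of \citet{Chow}, and is related to the count of inference functions by \citet{EW}. We work in the piecewise linear limit of the RBM \citep{Cueto,Martens}, and use a hidden unit as a gated affine function, as \citet{MR} do. To store many bits in one weight we adapt the triangular Fourier structure of optimal coin weighing designs \citep{Lindstrom,CM,Bshouty}, which also underlies the threshold gates with large weights of \citet{Hastad} and \citet{AV}. To our knowledge, the realization of this structure by hidden units and the sharing of hidden units through antisymmetry are new.

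\medskip
Section~\ref{sec:def} fixes notation. Section~\ref{sec:size} states the lower bound (Proposition~\ref{prop:count}) and the main result (Theorem~\ref{thm:main}), and outlines the construction. Section~\ref{sec:ff} makes the comparison with feedforward networks, and Section~\ref{sec:concl} lists open questions. The proofs are in the appendices.

\section{Definitions}\label{sec:def}

We write $[N]=\{1,\dots,N\}$, $d_H$ for the Hamming distance, $|u|$ for the number of ones in a binary vector $u$, and $[a]_+=\max\{a,0\}$.

\begin{definition}
The model $\RBM^k_{n,m}$ consists of the conditional distributions
\[
p(y|x)=\frac1{Z(x)}\sum_{z\in\{0,1\}^m}\exp\big(z^\top Vx+z^\top Wy+b^\top y+c^\top z\big),
\qquad x\in\{0,1\}^k,\ y\in\{0,1\}^n,
\]
where $V\in\R^{m\times k}$, $W\in\R^{m\times n}$, $b\in\R^n$, $c\in\R^m$, and $Z(x)$ normalizes the sum over $y$.
\end{definition}

From now on, a \emph{target} is a function $f\colon\{0,1\}^k\to\{0,1\}^n$. There are $2^{n2^k}$ targets.

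\begin{definition}
The model $\RBM^k_{n,m}$ \emph{computes} a target $f$ if its closure contains the conditional distribution with $p(f(x)|x)=1$ for all $x$. It computes $f$ \emph{up to $t$ bits} if it computes a target $g$ with $d_H(f(x),g(x))\le t$ for every $x$. We denote by $m(f)$ the least $m$ for which $\RBM^k_{n,m}$ computes $f$.
\end{definition}

A hidden unit with zero weights has no effect, so $\RBM^k_{n,m}$ computes $f$ for all $m\ge m(f)$.

A \emph{threshold function} on a Boolean cube has the form $\one[G>0]$ with $G$ affine. We may always assume that $G$ has no zero on the cube. A \emph{feedforward threshold network} with $m$ hidden units is a composition $\{0,1\}^k\to\{0,1\}^m\to\{0,1\}^n$ of two maps whose coordinates are threshold functions.

\section{Size of the Hidden Layer}\label{sec:size}

In this section we first bound the number of targets that a CRBM can compute, and then show that the resulting lower bound has the right order.

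\subsection{Necessary Number of Hidden Units}

The model has $m(k+n+1)+n$ real parameters. As far as deterministic conditional distributions are concerned, each of them carries at most about $k$ bits, however large $n$ is.

\begin{proposition}\label{prop:count}
For all $k,n,m$, the model $\RBM^k_{n,m}$ computes at most $(2^k+1)^{m(k+n+1)+n}$ targets. In particular, if it computes all targets, then
\[
m\ \ge\ \frac{n}{n+k+1}\Big(\frac{2^k}{k+1}-1\Big).
\]
\end{proposition}

Tolerating a few wrong bits does not change the order of this bound.

\begin{corollary}\label{cor:lower}
Let $k$ be sufficiently large and $n\ge k$. If $m\le 2^k/(3k)$, then the fraction of targets that $\RBM^k_{n,m}$ computes up to $4\log_2 n$ bits is at most $2^{-n2^k/4}$.
\end{corollary}

\subsection{Sufficient Number of Hidden Units}

To meet this bound, a network must use $\Omega(k)$ bits per parameter. When $n\gg k$, nearly all parameters are weights between hidden and output units, so these weights have to do the work. Our main result says that they can.

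\begin{theorem}\label{thm:main}
Let $0<\epsilon<1/2$, let $k$ be sufficiently large in terms of $\epsilon$, and let $k\le n\le 2^{(1/2-\epsilon)k}$. There is an
\[
m\ \le\ \frac{14000}{\epsilon}\cdot\frac{2^k}{k}
\]
such that the model $\RBM^k_{n,m}$ computes
\begin{itemize}
\item all targets exactly, except for a fraction of at most $2^{-2^k/16}$;
\item every target up to $4\log_2 n$ bits.
\end{itemize}
\end{theorem}

We have not tried to optimize the constant. Combining the theorem with Corollary~\ref{cor:lower} determines both sizes up to a factor that depends only on $\epsilon$.

\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:main}, all but a fraction $2^{1-2^k/16}$ of the targets satisfy
\[
\frac13\cdot\frac{2^k}{k}\ \le\ m(f)\ \le\ \frac{14000}{\epsilon}\cdot\frac{2^k}{k}.
\]
The same bounds hold for the least $m$ such that $\RBM^k_{n,m}$ computes every target up to $4\log_2 n$ bits.
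\end{corollary}

\subsection{Sharing of Hidden Units}

We describe the construction informally. The aim is a sum $F(x,y)$ of few rectified affine functions whose unique maximizer in $y$ is $f(x)$. We cut the outputs into blocks of about $s$ bits, where $s=\Theta(\epsilon k)$.

\emph{One real number fixes one block.} Let $\phi$ be an injective real function of the block. The maximizer of $\tau\phi-\phi^2$ can be placed at any state of the block by choosing the number $\tau$. We show that the product of $\phi$ with an affine function $\tau$ costs only a constant number of hidden units on average. This comes with error terms of smaller scale. Different inputs are served at very different scales, which is harmless because each input has its own normalization.

\emph{Fixed outputs serve as further inputs.} Suppose that terms of larger scale have already fixed $d$ outputs. Then $\tau$ can be a linear function of these outputs. In general position, one such function takes prescribed values on about $d$ inputs. Fixing $d$ more outputs thus costs about $(d/s)(2^k/d)=2^k/s$ hidden units. This is already the whole budget, and about $\log_2(n/s)$ such stages are required.

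\emph{The stages use the same hidden units.} The obstacle to sharing is that the large weights of an early stage would swamp the small weights of a late stage. We arrange the weights of a family of hidden units as the rows of an antisymmetric matrix $A$, and switch row $i$ on only if $y_i=1$. If the input selects a set $D$ of rows, the family contributes
\begin{equation}\label{eq:cut}
\sum_{i\in D}y_i\,(Ay)_i=\sum_{i\in D}\sum_{i'\notin D}y_iA_{ii'}y_{i'} .
\end{equation}
The entries inside $D\times D$ cancel exactly, however large they are. We place the outputs at the leaves of a binary tree and let $A_{ii'}$ decrease rapidly with the distance from $i$ to $i'$. If $D$ is a subtree, the leading part of~\eqref{eq:cut} comes from the entries between $D$ and its sibling. Each stage can therefore reach its own part of $A$. The order in which the blocks are fixed depends on the input, in such a way that all parts of $A$ are equally loaded.

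The construction needs certain rank-one matrices formed from the vectors $f(x)$ to be linearly independent. For a random target this holds at nearly all inputs. For an arbitrary target it can be enforced by changing $4\log_2 n$ bits of each output vector.

\section{Comparison with Feedforward Networks}\label{sec:ff}

The construction lets the hidden units respond to the outputs. The following standard count, of the kind used by \citet{BVcap}, shows that this cannot be avoided.

\begin{proposition}\label{prop:ff}
Let $k$ be sufficiently large and $n\ge k$. If $m\le\frac1{10}\min\{1,n/k^2\}\,2^k$, then the fraction of targets that are computed up to $4\log_2 n$ bits by a feedforward threshold network with $m$ hidden units is at most $2^{-n2^k/4}$.
\end{proposition}

A feedforward network with one hidden unit per input state can compute any target. Hence, for fixed $\epsilon$ and $k^2\le n\le 2^{(1/2-\epsilon)k}$, a typical target requires $\Theta(2^k)$ hidden units in a feedforward threshold network and $\Theta(2^k/k)$ in a CRBM. At equal $m$, the two architectures have the same number of parameters.

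\section{Conclusion}\label{sec:concl}

For fixed $\epsilon$ and $k\le n\le 2^{(1/2-\epsilon)k}$, we have determined the order of the number of hidden units with which a CRBM computes typical targets exactly, and all targets up to $4\log_2 n$ bits. In both cases the counting bound is attained up to a constant factor. Consequently, a lower bound of larger order for exact computation would have to rest on a doubly exponentially small fraction of the targets, and it would fail if $4\log_2 n$ wrong bits were allowed.

Three questions remain. The first is whether the wrong bits can be removed for every target. Our construction does not handle targets for which the rank-one matrices have many linear dependencies. The second concerns $n>2^{k/2}$, where the $n^2$ entries of one antisymmetric matrix outnumber the inputs. The third is what can be achieved with moderate weights. Ours are very large, and we make no claim about training or sampling.

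\appendix

\section{Details on the Necessary Number of Hidden Units}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Put $N=m(k+n+1)+n$ and $S(x,y,z)=(zx^\top,zy^\top,y,z)\in\{0,1\}^N$. With $\theta=(V,W,b,c)$ we have $p(y|x)\propto\sum_z\exp\langle\theta,S(x,y,z)\rangle$.

Suppose that the model computes $f$. Choose $\theta$ such that $p(f(x)|x)>2^mp(y|x)$ for all $x$ and all $y\ne f(x)$. Then every maximizer $(y,z)$ of $\langle\theta,S(x,y,z)\rangle$ has $y=f(x)$. After a small perturbation of $\theta$, each $x$ has a unique maximizer $(f(x),\zeta(x))$. Assign to $f$ the vector
\[
\Sigma_f=\sum_xS(x,f(x),\zeta(x))\in\{0,1,\dots,2^k\}^N .
\]
Suppose that a computed target $f'$, with hidden states $\zeta'$, has $\Sigma_{f'}=\Sigma_f$. Then the nonnegative numbers
\[
\big\langle\theta,\ S(x,f(x),\zeta(x))-S(x,f'(x),\zeta'(x))\big\rangle
\]
sum to zero. They all vanish, and uniqueness of the maximizers gives $f'=f$. This proves the count. The second claim follows from $n2^k\le(k+1)N$.
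\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
The binary logarithm of the number of computed targets is at most $(k+1)(m(2n+1)+n)\le(\frac23+o(1))n2^k$. The number of targets that are within $4\log_2 n$ bits of a given one at every input is at most
\begin{equation}\label{eq:ball}
(n+1)^{4(\log_2 n)2^k}=2^{o(n2^k)} .
\end{equation}
Both estimates are uniform in $n\ge k$ as $k\to\infty$. The product of the two numbers is eventually at most $2^{3n2^k/4}$.
\end{proof}

\section{Details on the Sufficient Number of Hidden Units}

This appendix proves Theorem~\ref{thm:main}. Sections~\ref{sec:relu} to~\ref{sec:rank} provide three independent tools. Section~\ref{sec:layout} arranges the inputs and outputs, and Section~\ref{sec:network} builds the network.

\subsection{Sums of Rectified Affine Functions}\label{sec:relu}

\begin{definition}
A function $F\colon\{0,1\}^{k+n}\to\R$ has \emph{width} at most $m$ if, up to an additive constant, $F=\sum_{j=1}^m[H_j]_+$ with $H_1,\dots,H_m$ affine. A \emph{cylinder set} is a subset of the cube obtained by fixing some coordinates.
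\end{definition}

\begin{lemma}\label{lem:limit}
Let $F$ have width at most $m$. If $f(x)$ is the unique maximizer of $F(x,\cdot)$ for all but $m'$ inputs $x$, then $m(f)\le m+m'$.
\end{lemma}

\begin{proof}
For each exceptional input $x_0$, add to $F$ a large multiple of $[1-d_H((x,y),(x_0,f(x_0)))]_+$. This changes $F$ only at $(x_0,f(x_0))$. We obtain a sum $F'=\sum_{j\le m+m'}[H_j]_+$ with no exceptional inputs. Give hidden unit $j$ the total input $KH_j(x,y)$, and set $b=0$. Then
\[
\log\big(Z(x)p(y|x)\big)=\sum_j\log\big(1+\exp(KH_j(x,y))\big),
\]
which differs from $KF'(x,y)$ by at most $(m+m')\log2$. Hence $p(f(x)|x)\to1$ as $K\to\infty$.
\end{proof}

A rectified unit can switch an affine function on and off, at the price of a large unwanted term. The next lemma cancels the unwanted terms of many units at once.

\begin{lemma}\label{lem:gate}
Let $\Pcal$ be a partition of $\{0,1\}^{k+n}$ into cylinder sets, called cells. Let $\Qcal$ be a family of disjoint cylinder sets whose union is a union of cells. For $j\in[J]$, let $E_j$ be an integer-valued affine function and $g_j$ a threshold function, both constant on each cell. Let the functions $w_{Q,j}$ be affine, and let $w_0$ be constant on each cell. Then
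\[
w_0+\sum_{Q\in\Qcal}\sum_{j\in[J]}\one_Q\,\one[E_j=0]\,g_j\,w_{Q,j}
\]
has width at most $2J|\Qcal|+|\Pcal|$.
\end{lemma}

\begin{proof}
The Hamming distance $d_Q$ to a cylinder set $Q$ is affine on the cube. For affine $H$ and large $K$ we have $\one_Q[H]_+=[H-Kd_Q]_+$, so $\one_Q[H]_+$ has width at most one.

Write $g_j=\one[G_j>0]$ with $0<|G_j|<1$ on the cube. Since $E_j$ is integer-valued,
\[
\one[E_j=0]\,g_j=\one[E_j+G_j>0]-\one[E_j-\tfrac12>0].
\]
Both indicators on the right are determined by $E_j$ and $g_j$, so they are constant on cells. The double sum in the statement can thus be written as $\sum_Q\sum_{l=1}^{2J}\one_Q\one[H_l>0]\,\tilde w_{Q,l}$. Here $H_l$ and $\tilde w_{Q,l}$ are affine, and $H_l$ has constant nonzero sign on each cell. Rescale $H_l$ so that $|H_l|>|\tilde w_{Q,l}|$ on the cube for all $Q$. Then
\[
\sum_{Q,l}\one_Q[H_l+\tilde w_{Q,l}]_+=\sum_{Q,l}\one_Q\one[H_l>0]\,\tilde w_{Q,l}+B,
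\qquad B=\one_{\bigcup\Qcal}\sum_l[H_l]_+ .
\]
The left side has width at most $2J|\Qcal|$. On each cell $P$, the function $w_0-B$ agrees with an affine function $H_P$. For large $K$ we get $w_0-B+K=\sum_P\one_P[H_P+K]_+$, which has width at most $|\Pcal|$. Adding the two functions proves the claim.
\end{proof}

\subsection{A Weighing Design Defined by Linear Equations}\label{sec:weigh}

For $v\in\{0,1\}^r$ and $\sigma\in\{\pm1\}^r$, put $\chi_v(\sigma)=\prod_j\sigma_j^{v_j}$. Coin weighing designs exploit the fact that a Boolean function of the variables $\sigma_j$ with $u_j=1$ has no Fourier coefficient at $v\not\le u$, while its coefficient at $u$ can take exponentially many values \citep[see][]{Bshouty}. In order to apply Lemma~\ref{lem:gate}, we need such functions to be defined by equations that are linear in $u$ and in the encoded number $t$.

\begin{lemma}\label{lem:weigh}
Let $s$ be sufficiently large and $r=80s$. There are integers $a_1,\dots,a_r$ such that the functions
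\[
\phi_{u,v}(t)=\sum_{\sigma\in\{\pm1\}^r}\chi_v(\sigma)\,\one\Big[\sum_{j=1}^ra_j\sigma_ju_j\in\{2t,2t+1\}\Big],
\qquad t\in\{0,\dots,4^s-1\},
\]
indexed by $u,v\in\{0,1\}^r$, have the following properties.
\begin{itemize}
\item $\phi_{u,v}=0$ unless $v\le u$ coordinatewise.
\item $\phi_u:=\phi_{u,u}$ is injective for all but a fraction $2^{-s}$ of the vectors $u$.
\end{itemize}
\end{lemma}

\begin{proof}
If $v_j=1$ and $u_j=0$, then changing the sign of $\sigma_j$ negates each summand. This gives the first property for any choice of the $a_j$.

Put $P=4^s$ and take $a_j\in\{1,3,\dots,2P-1\}$. Let $N_u(T)$ be the number of $\sigma$ with $\sum_ja_j\sigma_ju_j=T$. As the $a_j$ are odd, $N_u(T)=0$ unless $T\equiv|u|\pmod2$. For the same reason, every $\sigma$ counted by $N_u(T)$ has $\chi_u(\sigma)=(-1)^{(\sum_ja_ju_j-T)/2}$. Hence $|\phi_u(t)|=N_u(T)$, where $T\in\{2t,2t+1\}$ has the parity of $|u|$. For injectivity it is enough that $N_u(T)>N_u(T+2)$ for all $0\le T<2P$ of that parity.

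Let $\Phi_u(\alpha)=\prod_{j\colon u_j=1}\cos(a_j\alpha)$. For $T\equiv|u|\pmod 2$, the function $\Phi_u(\alpha)\cos(T\alpha)$ is even and has period $\pi$. Fourier inversion gives $2^{-r}N_u(T)=\frac2\pi\int_0^{\pi/2}\Phi_u(\alpha)\cos(T\alpha)\,d\alpha$, and so
\begin{equation}\label{eq:diff}
2^{-r}\big(N_u(T)-N_u(T+2)\big)=\frac4\pi\int_0^{\pi/2}\Phi_u(\alpha)\sin((T+1)\alpha)\sin\alpha\,d\alpha .
\end{equation}

Put $\alpha_0=\pi/(4P)$ and $\alpha_1=1/(2P\sqrt r)\le\alpha_0$. On $[0,\alpha_0]$ every factor of the integrand is nonnegative. On $[0,\alpha_1]$ we have $\Phi_u\ge(1-\frac1{2r})^r\ge\frac12$ and $\sin((T+1)\alpha)\ge\sin\alpha\ge2\alpha/\pi$. The integral over $[0,\alpha_0]$ is therefore at least $2\alpha_1^3/(3\pi^2)>\alpha_1^3/15$. Thus $\phi_u$ is injective whenever
\begin{equation}\label{eq:tail}
\int_{\alpha_0}^{\pi/2}|\Phi_u(\alpha)|\,d\alpha\le\alpha_1^3/15 .
\end{equation}

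Now choose $a_1,\dots,a_r$ and $u$ independently and uniformly. For $0<\alpha<\pi/2$,
\[
\mathbb E\cos^2(a_j\alpha)=\frac12+\frac12\cdot\frac{\sin(4P\alpha)}{2P\sin(2\alpha)} .
\]
On $[\alpha_0,\pi/2-\alpha_0]$ we have $\sin(2\alpha)\ge1/P$, and on $[\pi/2-\alpha_0,\pi/2)$ we have $\sin(4P\alpha)\le0$. In both cases the expectation is at most $3/4$. Each $u_j$ is zero with probability $1/2$, so $\mathbb E\,\Phi_u(\alpha)^2\le(7/8)^r$ on $[\alpha_0,\pi/2)$. By the Cauchy--Schwarz and Markov inequalities, \eqref{eq:tail} fails with probability at most
\[
\frac{15}{\alpha_1^3}\cdot\frac\pi2\Big(\frac78\Big)^{r/2}=60\pi\,r^{3/2}\,2^{6s}\Big(\frac78\Big)^{40s}.
\]
Since $(7/8)^{40}<2^{-7.5}$, this is at most $2^{-s}$ for large $s$. Some fixed choice of the $a_j$ does at least as well as the average.
\end{proof}

\subsection{Binary Matrices of Rank One}\label{sec:rank}

The next lemma is a bilinear form of an observation of \citet{Odlyzko}. Results of this type for tensors of any order are due to \citet{ASW} and \citet{BV}. We include a proof of the version we need.

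\begin{lemma}\label{lem:rank}
Let $U\subseteq\R^{d\times d}$ be a linear subspace of dimension at most $d^2/2$. If $y,y'\in\{0,1\}^d$ are independent and uniform, then $\Pr[y{y'}^\top\in U]\le2\cdot2^{-d/8}$.
\end{lemma}

\begin{proof}
Let $U_i$ be the space of matrices in $U^\perp$ whose rows after the $i$-th vanish, and put $\delta_i=\dim U_i-\dim U_{i-1}$. The $i$-th rows of the matrices in $U_i$ form a space of dimension $\delta_i\le d$. Since $\sum_i\delta_i\ge d^2/2$, at least $d/4$ indices have $\delta_i\ge d/4$.

For such an index $i$, choose $\delta_i$ matrices $H\in U_i$ with linearly independent $i$-th rows. Stacking the row vectors $y^\top H$ gives a matrix $y_iT+T'$, where $T$ has rank $\delta_i$ and $T'$ depends only on $y_1,\dots,y_{i-1}$. At least one of $T'$ and $T+T'$ has rank at least $\delta_i/2\ge d/8$. Given $y_1,\dots,y_{i-1}$, the stacked matrix thus has rank at least $d/8$ with probability at least $1/2$.

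Revealing the bits of $y$ in order, we find that $\{y^\top H\colon H\in U^\perp\}$ has dimension at least $d/8$, except with probability at most $2^{-d/4}$. In that case, $y{y'}^\top\in U$ confines $y'$ to a subspace of codimension at least $d/8$. A subspace of dimension $D$ projects injectively to some $D$ coordinates, so it contains at most $2^D$ binary vectors. The total probability is at most $2^{-d/4}+2^{-d/8}$.
\end{proof}

\subsection{Blocks, Levels, and Groups}\label{sec:layout}

Let $\epsilon,k,n$ be as in Theorem~\ref{thm:main}. Let $s$ be the largest power of two with $83s\le\epsilon k$, so that $s>\epsilon k/166$. Define $r$, $q$, and $L$ by
\[
r=80s,\qquad 2^q=s^2/8,\qquad 2^{L+1}s\le n<2^{L+2}s .
\]
Since $n\ge k\ge166s$, we have $L\ge2$. Fix integers $a_j$ as in Lemma~\ref{lem:weigh}.

\paragraph{Outputs.}
Partition $[n]$ into $2^{L+1}$ \emph{blocks} with between $s$ and $2s$ elements each. Label the blocks by pairs $\beta=(e,\omega)$, with \emph{side} $e\in\{0,1\}$ and \emph{address} $\omega\in\{0,1\}^L$. Let $t_\beta(y)\in\{0,\dots,4^s-1\}$ be the integer whose binary digits are the outputs in $\beta$. It is a linear function of $y$. Mark $s$ outputs in each block, and let $I^e$ be the set of the $s2^L$ marked outputs on side $e$.

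For $\omega,\omega'\in\{0,1\}^L$, let $\rho(\omega,\omega')$ be the largest position at which they differ, or $0$ if they are equal. For outputs $i,i'$ on the same side, $\rho(i,i')$ refers to the addresses of their blocks.

\paragraph{Inputs.}
Split the input as $x=(\gamma^0,\gamma^1,u,\eta,\xi)$, with parts of lengths $L$, $L$, $r$, $q$, and $k'=k-2L-r-q$. Since $2^{2L+q}\le n^2\le2^{(1-2\epsilon)k}$, we have $k'\ge2\epsilon k-r\ge s$. Let $\xi'$ denote the first $s$ bits of $\xi$.

\begin{definition}
Given $x$, the \emph{level} and the \emph{stage} of a block $\beta=(e,\omega)$ are
\[
\ell(\beta)=\rho(\omega,\gamma^e),\qquad h(\beta)=\max\{\ell(\beta)-1,0\}.
\]
An output has the level and stage of its block. For $h\in[L-1]$, two inputs are in the same \emph{$h$-group} if they differ only in $\eta$ and in the first $h$ positions of $\gamma^0$ and of $\gamma^1$.
\end{definition}

Prescribing the level of a block defines a cylinder set. For outputs on the same side,
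\begin{equation}\label{eq:ultra}
\ell(i)<\ell(i')\quad\text{implies}\quad\rho(i,i')=\ell(i') .
\end{equation}

Let $h\in[L-1]$. The outputs in $I^e$ of level at most $h$ split into two halves $I_0$ and $I_1$, according to the $h$-th bit of their address. One half consists of those of level less than $h$, and the other of those of level $h$. Each half has $d_h=s2^{h-1}$ elements. The ordered pair $(I_0,I_1)$ depends on $x$ only through $\gamma^e_{h+1},\dots,\gamma^e_L$, so it is constant on each $h$-group. Define
\[
M_{e,h}(x,y)=y_{I_0}\,y_{I_1}^\top\in\R^{d_h\times d_h}.
\]
An $h$-group has $4^h2^q=d_h^2/2$ elements.

\begin{definition}
Fix a linear order of the inputs. For a target $f$, let $U_{e,h}(x)$ be the span of the matrices $M_{e,h}(x',f(x'))$, where $x'$ runs over the inputs that precede $x$ in its $h$-group. The input $x$ is \emph{dependent} for $f$ if $M_{e,h}(x,f(x))\in U_{e,h}(x)$ for some $e\in\{0,1\}$ and $h\in[L-1]$.
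\end{definition}

\begin{lemma}\label{lem:dep}
\mbox{}
\begin{itemize}
\item All but a fraction $2^{-2^k/16}$ of the targets have at most $2^k/s$ dependent inputs.
\item For every target $f$ there is a target $g$ without dependent inputs such that $d_H(f(x),g(x))\le4\log_2n$ for all $x$.
\end{itemize}
\end{lemma}

\begin{proof}
The spaces $U_{e,h}(x)$ are determined by the values of the target at earlier inputs, and have dimension at most $d_h^2/2$. Whatever those values are, Lemma~\ref{lem:rank} shows that a uniform $y\in\{0,1\}^n$ satisfies
\begin{equation}\label{eq:dep}
\Pr\big[M_{e,h}(x,y)\in U_{e,h}(x)\text{ for some }e,h\big]\le4\sum_{h\ge1}2^{-s2^{h-1}/8}\le8\cdot2^{-s/8}<1 .
\end{equation}

For the first claim, draw the values of $f$ independently and uniformly, in the given order. Put $N=2^k/s$. Any $N$ given inputs are all dependent with probability at most $(8\cdot2^{-s/8})^N$. There are at most $(3s)^N$ sets of $N$ inputs. For large $s$, the probability of $N$ or more dependent inputs is at most $(24s\,2^{-s/8})^N\le2^{-sN/16}=2^{-2^k/16}$.

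For the second claim, define $g$ one input at a time, forming the spaces $U_{e,h}(x)$ from the earlier values of $g$. By~\eqref{eq:dep}, some $y^*$ has $M_{e,h}(x,y^*)\notin U_{e,h}(x)$ for all $e,h$. Choose $H_{e,h}\in U_{e,h}(x)^\perp$ with $\langle H_{e,h},M_{e,h}(x,y^*)\rangle\ne0$. The polynomial
\[
\Psi(y)=\prod_{e,h}\langle H_{e,h},M_{e,h}(x,y)\rangle
\]
has degree at most $4(L-1)\le4\log_2n$, and $\Psi(y^*)\ne0$. On the cube, write it as a multilinear polynomial in the variables $\tilde y_i=\one[y_i\ne f(x)_i]$. This does not increase the degree. Take an inclusion-minimal set $S$ for which $\prod_{i\in S}\tilde y_i$ has a nonzero coefficient, and let $g(x)$ differ from $f(x)$ exactly on $S$. Then $\Psi(g(x))$ equals that coefficient. Hence $x$ is not dependent for $g$, and $|S|\le4\log_2n$.
\end{proof}

\subsection{The Network}\label{sec:network}

\begin{proposition}\label{prop:network}
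In the setting of Section~\ref{sec:layout}, a target $f$ with $N$ dependent inputs has $m(f)\le81\cdot2^k/s+N$.
\end{proposition}

\begin{proof}
For each block $\beta$ and input $x$, put
\[
\tau_\beta(x)=2\phi_u\big(t_\beta(f(x))\big),
\]
where, as throughout, $u$ is the third part of $x$. We store these numbers in antisymmetric matrices, define a function $F$, find its maximizers, and bound its width.

\paragraph{Step 1: The matrices.}
For each block $\beta=(e,\omega)$, each $v\in\{0,1\}^r$, and each $\xi\in\{0,1\}^{k'}$, we choose an antisymmetric matrix $A^{\beta,v,\xi}$ with rows and columns indexed by $I^{1-e}$. We require that
\begin{equation}\label{eq:interp}
\sum_{\substack{i,i'\in I^{1-e}\\ \ell(i)<h,\ \ell(i')=h}}f(x)_i\,A^{\beta,u,\xi}_{ii'}\,f(x)_{i'}=\tau_\beta(x)
\end{equation}
whenever $x$ is not dependent and $h=h(\beta)\ge1$.

To see that this is possible, fix $\beta,u,\xi$, a number $h\in[L-1]$, and the bits $\gamma^{1-e}_{h+1},\dots,\gamma^{1-e}_L$. The condition $h(\beta)=h$ prescribes $\gamma^e_{h+1},\dots,\gamma^e_L$ and nothing else. The inputs consistent with these choices therefore form a single $h$-group. For them, the left side of~\eqref{eq:interp} equals
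\[
\pm\big\langle A^{\beta,u,\xi}_{I_0\times I_1},\ M_{1-e,h}(x,f(x))\big\rangle,
\]
with the sign determined by $\gamma^{1-e}_h$. The matrices $M_{1-e,h}(x,f(x))$ of the inputs in the group that are not dependent are linearly independent. So these equations can be solved for the submatrix indexed by $I_0\times I_1$.

Each pair $(i,i')\in I_0\times I_1$ determines $h=\rho(i,i')$ and the bits $\gamma^{1-e}_{h+1},\dots,\gamma^{1-e}_L$. Different choices therefore involve disjoint sets of unordered pairs $\{i,i'\}$, and their solutions can be combined into one antisymmetric matrix. Set all unused entries to zero.

\paragraph{Step 2: The function $F$.}
Let $\lambda$ be large and put $\mu=\lambda^{-(r+1)}$. For a block $\beta$ on side $e$ and $v\in\{0,1\}^r$, define
\begin{equation}\label{eq:R}
R_{\beta,v}(x,y)=\one[\ell(\beta)\le1]\,\tau_\beta(x^v)
+\sum_{\substack{i\in I^{1-e}\\ \ell(i)\le\ell(\beta)-2}}y_i\sum_{i'\in I^{1-e}}\mu^{\rho(i,i')}A^{\beta,v,\xi}_{ii'}\,y_{i'} .
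\end{equation}
Here $x^v$ is $x$ with its part $u$ replaced by $v$. In particular, $R_{\beta,v}$ does not depend on $u$. Put
\begin{equation}\label{eq:F}
F(x,y)=\sum_\beta\Big(\sum_v\lambda^{|v|}\,\phi_{u,v}(t_\beta(y))\,R_{\beta,v}(x,y)\;-\;\lambda^{|u|}\mu^{h(\beta)}\,\phi_u(t_\beta(y))^2\Big).
\end{equation}

\paragraph{Step 3: The maximizers.}
Fix an input $x$ that is not dependent and for which $\phi_u$ is injective. We show that $f(x)$ is the unique maximizer of $F(x,\cdot)$ for large $\lambda$.

The matrix $(\mu^{\rho(i,i')}A^{\beta,v,\xi}_{ii'})$ is antisymmetric. Hence the terms of~\eqref{eq:R} with $\ell(i')\le\ell(\beta)-2$ cancel. By~\eqref{eq:ultra}, the remaining terms have $\rho(i,i')=\ell(i')$. Therefore
\[
R_{\beta,v}=\sum_{h=h(\beta)}^L\mu^hR_{\beta,v,h},
\]
with the following coefficients, which do not involve $\lambda$. If $h(\beta)=0$, then $R_{\beta,v,0}=\tau_\beta(x^v)$ and the other coefficients vanish. If $h(\beta)\ge1$, then
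\[
R_{\beta,v,h}(x,y)=\sum_{\substack{i,i'\in I^{1-e}\\ \ell(i)<h(\beta),\ \ell(i')=h}}y_i\,A^{\beta,v,\xi}_{ii'}\,y_{i'} .
\]
For $h\ge1$, an output of level at most $h$ has stage less than $h$. Together with~\eqref{eq:interp}, this gives in both cases:
\begin{enumerate}
\item[(a)] $R_{\beta,v,h}$ depends on $y$ only through outputs of stage less than $h$;
\item[(b)] $R_{\beta,u,h(\beta)}(x,f(x))=\tau_\beta(x)$.
\end{enumerate}

Let $y\ne f(x)$, and let $h^*$ be the least stage of a block on which $y$ and $f(x)$ differ. The difference $F(x,f(x))-F(x,y)$ is a linear combination of the monomials $\lambda^j\mu^h$ with $0\le j\le r$ and $0\le h\le L$. These are distinct powers of $\lambda$. Smaller $h$ dominates, and for equal $h$ larger $j$ dominates. By the first property in Lemma~\ref{lem:weigh}, only $j\le|u|$ occurs, and $j=|u|$ arises only from $v=u$ and from the squares in~\eqref{eq:F}.

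The terms of $F$ with the factor $\mu^h$ come from blocks of stage at most $h$. By (a), they depend only on outputs of stage at most $h$. So all terms with $h<h^*$ cancel in the difference.

Consider the coefficient of $\lambda^{|u|}\mu^{h^*}$. By (a), blocks of stage less than $h^*$ contribute nothing to it. For a block of stage $h^*$, (a) and (b) give $R_{\beta,u,h^*}(x,y)=R_{\beta,u,h^*}(x,f(x))=2\phi_u(t_\beta(f(x)))$. Completing the square, the coefficient is
\[
\sum_{\beta\colon h(\beta)=h^*}\Big(\phi_u\big(t_\beta(f(x))\big)-\phi_u\big(t_\beta(y)\big)\Big)^2 .
\]
This is positive, because $\phi_u$ is injective. It is the leading coefficient, so $F(x,f(x))>F(x,y)$ for large $\lambda$. We fix one $\lambda$ that works for all of the finitely many pairs $(x,y)$ considered.

\paragraph{Step 4: The width.}
For a block $\beta$, a vector $\sigma\in\{\pm1\}^r$, and $\nu\in\{0,1\}$, let
\[
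E_{\beta,\sigma,\nu}(x,y)=\sum_ja_j\sigma_ju_j-2t_\beta(y)-\nu .
\]
This function is affine and integer-valued, and
\begin{equation}\label{eq:expand}
\phi_{u,v}(t_\beta(y))=\sum_{\sigma,\nu}\chi_v(\sigma)\,\one[E_{\beta,\sigma,\nu}=0].
\end{equation}
We insert~\eqref{eq:R} and~\eqref{eq:expand} into~\eqref{eq:F} and apply Lemma~\ref{lem:gate} to two kinds of terms.

\medskip\noindent\emph{Terms from the matrices.}
Fix a block $\beta=(e,\omega)$ and an output $i\in I^{1-e}$ with address $\omega'$. Their contribution to $F$ is $\sum_{\sigma,\nu}\one[E_{\beta,\sigma,\nu}=0]\,g\,w_{\xi,\sigma}$, where
\[
g=y_i\,\one[\ell(i)\le\ell(\beta)-2],\qquad
w_{\xi,\sigma}=\sum_v\lambda^{|v|}\chi_v(\sigma)\sum_{i'}\mu^{\rho(i,i')}A^{\beta,v,\xi}_{ii'}\,y_{i'} .
\]
For fixed $\xi$, the function $w_{\xi,\sigma}$ is linear in $y$.

The function $g$ is evaluated by the following decision list. Return $0$ if $y_i=0$. Return $0$ if $\gamma^{1-e}_L\ne\omega'_L$. Then, for $l=L,L-1,\dots,2$, return $0$ if $\gamma^{1-e}_{l-1}\ne\omega'_{l-1}$, and otherwise return $1$ if $\gamma^e_l\ne\omega_l$. If no test applies, return $0$. Each test involves a single variable, so $g$ is a threshold function. Indeed, give the indicator of the $j$-th test the weight $\pm2^{-j}$ according to the value it returns, and treat the default as a last test that always applies.

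Let $\Qcal$ consist of the $2^{k'}$ cylinder sets that fix $\xi$. Let the cells of $\Pcal$ fix $u$, the outputs in $\beta$, the output $y_i$, and the two levels $\ell(\beta)$ and $\ell(i)$. With $J=2^{r+1}$, Lemma~\ref{lem:gate} bounds the width of the contribution by $2^{r+2+k'}+2^{r+2s+1}(L+1)^2$. There are $s2^{2L+1}$ pairs $(\beta,i)$. Their total width is at most
\[
8s\,2^{k-q}+k^2n^22^{r+2s}=64\cdot\frac{2^k}{s}+k^2n^22^{82s}.
\]

\noindent\emph{Terms of stage zero and squares.}
We use the partition of $\{0,1\}^s$ into Hamming spheres due to \citet{Lupanov}. Label the $s$ coordinates by the vectors of $\mathbb F_2^{\log_2s}$. Let $C$ be the set of words for which the labels of the ones sum to zero. Then $|C|=2^s/s$, and every word has exactly one neighbor in $C$. So the spheres $\{\xi'\colon d_H(\xi',\kappa)=1\}$, $\kappa\in C$, partition $\{0,1\}^s$. The points of each sphere are affinely independent.

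Fix a block $\beta$. Let $\Qcal$ consist of the cylinder sets that fix all input bits outside $u$ and $\xi'$, and on which $\ell(\beta)\le1$. Exactly two values of $\gamma^e$ give $\ell(\beta)\le1$, so $|\Qcal|=2^{k-r-s+1-L}$. On $Q\in\Qcal$, the quantity $\sum_v\lambda^{|v|}\chi_v(\sigma)\tau_\beta(x^v)$ depends only on $\xi'$. On the sphere around $\kappa$ it therefore agrees with an affine function $w_{Q,\kappa,\sigma}$ of $\xi'$.

For a large integer $K$, the function
\[
E'_{\kappa,\sigma,\nu}=K\big(d_H(\xi',\kappa)-1\big)+E_{\beta,\sigma,\nu}
\]
vanishes exactly when both of its summands do. The terms of $F$ that belong to $\beta$ and have not yet been counted are
\[
-\lambda^{|u|}\mu^{h(\beta)}\phi_u(t_\beta(y))^2+\sum_{Q\in\Qcal}\ \sum_{\kappa,\sigma,\nu}\one_Q\,\one[E'_{\kappa,\sigma,\nu}=0]\,w_{Q,\kappa,\sigma}.
\]
Let the cells of $\Pcal$ fix $u$, $\xi'$, the outputs in $\beta$, and $\ell(\beta)$. The first term is constant on cells, and $\bigcup\Qcal$ is a union of cells. Lemma~\ref{lem:gate}, with $J=2^{r+s+1}/s$ and all $g_j=1$, gives width at most $8\cdot2^{k-L}/s+2^{r+3s}(L+1)$. The total over the $2^{L+1}$ blocks is at most
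\[
16\cdot\frac{2^k}{s}+kn2^{83s}.
\]

\paragraph{Step 5: The total.}
Since $n^22^{83s}\le2^{(1-\epsilon)k}$, the width of $F$ is at most $80\cdot2^k/s+2k^22^{(1-\epsilon)k}$. Step~3 covers all inputs except the $N$ dependent ones and at most $2^{k-s}$ for which $\phi_u$ is not injective. For large $k$ we have $2k^22^{(1-\epsilon)k}+2^{k-s}\le2^k/s$. Lemma~\ref{lem:limit} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=82\cdot2^k/s$. As $s>\epsilon k/166$, this is less than $14000\cdot2^k/(\epsilon k)$. By Proposition~\ref{prop:network}, the model $\RBM^k_{n,m}$ computes every target with at most $2^k/s$ dependent inputs. The two claims follow from the two parts of Lemma~\ref{lem:dep}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds are Theorem~\ref{thm:main}, and the lower bounds follow from Corollary~\ref{cor:lower}. The exceptional fractions add up to at most $2^{-2^k/16}+2^{-n2^k/4}\le2^{1-2^k/16}$.
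\end{proof}

\section{Details on the Comparison with Feedforward Networks}

\begin{proof}[Proof of Proposition~\ref{prop:ff}]
Affine threshold functions split $N$ points of $\R^d$ in at most $2\sum_{i\le d}\binom{N-1}{i}$ ways \citep{Cover}. For large $k$, this leaves at most $2^{k^2}$ choices for each hidden unit, and at most $2^{mk^2}\le2^{0.1\,n2^k}$ choices for the hidden layer. Given the hidden layer, the number of choices for each output unit is at most
\[
2\sum_{i\le2^k/10}\binom{2^k}{i}\le2^{1+0.47\cdot2^k},
\]
because the binary entropy of $1/10$ is less than $0.47$. The networks therefore compute at most $2^{(0.57+o(1))n2^k}$ targets. Multiplying by~\eqref{eq:ball} gives at most $2^{3n2^k/4}$ for large $k$.
\end{proof}

\end{document}
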